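# N-of-1 Surrogacy Beyond Additive Confounding: How Good Is the Best Surrogate Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an N-of-1 experiment with a delayed outcome, treatments are ranked by a surrogate map, a scalar score of intermediate measurements. A perfect map is known to exist when the subject's latent type enters the outcome additively. Otherwise, the preferences of different subjects can form cycles that no score can follow. We ask how good the best map is in that case. We prove that the optimal individual-level regret is at most $8\eta\tau$, where $\eta$ measures how far treatments move the surrogates and $\tau$ measures the uncertainty about the latent type that remains after one response. The bound is dimension-free, covers nonlinear outcome models, and is sharp up to the constant. It follows from a construction that converts an intransitive pairwise comparator into a single score. For treatment effects of size $\varepsilon$ and non-integrable preferences, the optimal regret has exact order $\varepsilon^2$, and one map attains this order for all $\varepsilon$. Every such map is discontinuous. Every fixed Lipschitz map has regret of order $\varepsilon$, as does a coin toss.

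## 1 Introduction

A subject in an N-of-1 experiment tries several treatments and must usually choose among them before the outcome of interest can be seen. Anonymous (2026) formalize this choice through a *surrogate map*, which scores each vector of intermediate measurements. They judge a map by its *individual-level regret*: the long-term loss from following the score when two of the subject's own treatments are compared.

That work shows how to evaluate a given map. It also shows that the causal surrogate map has zero regret under additive confounding, and that a perfect map can fail to exist when the latent type interacts with the surrogates. This leaves no benchmark in the general case. If every candidate performs poorly, we cannot tell whether the candidates are at fault or whether a single score is inadequate. We therefore ask: *how small is the regret of the best surrogate map?*

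There are two obstacles to a small regret. First, the responses may not reveal the subject's type. Second, even when they do, different subjects can form a cycle. Response $s_1$ may be better than $s_0$ for one subject, $s_2$ better than $s_1$ for another, and $s_0$ better than $s_2$ for a third. With three or more surrogates, such cycles can occur in every neighborhood of the surrogate space. This is the integrability problem of utility theory (Samuelson, 1950), and it suggests that a score must get a fixed share of comparisons wrong. We show that this share can instead tend to zero. Appendix A.1 compares our results with earlier work.

Our contributions are as follows. In Section 2, we define the optimal regret. In Section 3, we bound it by a product of two quantities, and give a construction that rounds a pairwise comparator to a surrogate map. General rounding methods lose a factor $O(\log n\log\log n)$ on $n$ possible responses, whereas ours loses an absolute constant on arbitrary spaces. In Section 4, we determine the exact rate for small treatment effects and show that attaining it requires discontinuity. In Section 5, we give a model in which three existing learning rules return a constant, although the best map is nearly perfect.

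## 2 Setting

### 2.1 Data-generating process

We use the model of Anonymous (2026), with full mediation and a latent type that is constant within each subject. A subject of type $U$ responds to treatment $a$ with $S(a)=g_0(a,U)\in\mathcal S$. The mean long-term outcome is then $m(S(a),U)$. Fixed covariates can be included as coordinates of both $S$ and $U$. We do not assume that $g_0(a,\cdot)$ is invertible.

Draw a subject, and then two of that subject's treatments in random order. The *contrast law* $\mathbb Q$ is the law of the type and the two responses, $(U,S,S')$. It is invariant under exchanging $S$ and $S'$. We write

$$D:=m(S',U)-m(S,U)$$

and assume $\mathbb E|D|<\infty$. For a function $g$ on $\mathcal S$, we write $\Delta g:=g(s')-g(s)$. Under $\mathbb Q$, this is evaluated at $(S,S')$.

**Assumption 1** (Feature representation)**.** *There are a separable Hilbert space $\mathcal H$, measurable real functions $h,k$, and measurable $\mathcal H$-valued functions $\beta,\phi$ such that*

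$$m(s,u)=h(s)+k(u)+\langle\beta(u),\phi(s)\rangle,$$

*with $\mathbb E\|\beta(U)\|^2<\infty$ and $\mathbb E\|\Delta\phi\|^2<\infty$.*

Additive confounding is the case $\beta=0$. Nonparametric models are also covered. If $m(\cdot,u)$ lies in a reproducing kernel Hilbert space, one can take $\beta(u)=m(\cdot,u)$ and let $\phi$ be the kernel feature map.

**Example 1** (Small changes from a personal baseline)**.** *Let $U\in\mathbb R^d$ be a subject's untreated biomarker profile. A change of routine $a$ with intensity $\varepsilon$ produces the response $S(a)=U+\varepsilon a$. Which direction of change is beneficial depends on $U$. For small $\varepsilon$, treatments move the biomarkers little compared with the differences between subjects, and each response locates the subject's type accurately.*

### 2.2 Optimal individual-level regret

A surrogate map is a measurable function $f:\mathcal S\to\mathbb R$. The loss from deciding by a score difference $y$ when the true contrast is $c$ is

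$$\rho(c,y):=|c|\,\mathbb 1\{cy\le0\}.$$

Ties count as errors, as in Anonymous (2026). For each $y$, the function $\rho(\cdot,y)$ is 1-Lipschitz.

**Definition 1** (Optimal regret)**.** *The average individual-level regret of $f$ and the optimal regret are*

$$R(f):=\mathbb E\,\rho(D,\Delta f),\qquad R^*:=\inf_f R(f).$$

For reference, deciding by a fair coin has regret $\frac12\mathbb E|D|$.

## 3 Optimal regret of surrogate maps

### 3.1 A product bound

Define the size of the treatment effects on the features, and the residual uncertainty about the type, by

$$\eta^2:=\mathbb E\|\Delta\phi\|^2,\qquad \tau^2:=\mathbb E\big\|\beta(U)-\mathbb E[\beta(U)\mid S]\big\|^2 .$$

**Theorem 1** (Optimal regret under general confounding)**.** *Under Assumption 1,*

$$R^*\le 8\,\eta\,\tau. \tag{1}$$

*The constant cannot be replaced by a number below $1/\pi$, even among invertible models in which the pair of responses determines the type.*

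We prove Theorem 1 in Appendix A.3.3. To interpret it, consider two natural maps in the absence of covariates.

The causal map equals $h+\langle\mathbb E\beta(U),\phi\rangle$ up to a constant. Cauchy–Schwarz bounds its regret by $\eta$ times the *unconditional* standard deviation of $\beta(U)$.

The plug-in map $h+\langle b,\phi\rangle$, with $b(s)=\mathbb E[\beta(U)\mid S=s]$, uses what the response reveals about the type. However, it scores a subject's two responses with different coefficients. Its contrast therefore contains the error $\langle\Delta b,\phi(S)\rangle$, which carries no factor $\eta$.

In Example 1, with Lipschitz $\beta$ and $\phi$, both $\eta$ and $\tau$ are $O(\varepsilon)$. These two arguments then give only $O(\varepsilon)$, whereas (1) gives $O(\varepsilon^2)$.

### 3.2 From pairwise comparators to surrogate maps

A rule that sees both responses can use the same coefficient for both.

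**Definition 2** (Comparator)**.** *For measurable $h:\mathcal S\to\mathbb R$ and $\phi,b:\mathcal S\to\mathbb R^l$, the associated comparator is*

$$w(s,s'):=\Delta h+\Big\langle\frac{b(s)+b(s')}2,\ \Delta\phi\Big\rangle .$$

Here $h,\phi,b$ are arbitrary and need not come from the true model. A comparator is antisymmetric, but it may have cycles. Our main technical result is that a single score follows it up to a second-order loss.

By a *random surrogate map* we mean a jointly measurable function of the response and an independent seed. The seed is drawn once and shared by all subjects.

**Theorem 2** (Rounding a comparator)**.** *For every comparator and all $\lambda,\delta>0$, there is a random surrogate map $F:\mathcal S\to[0,1]$ such that, for every $s,s'\in\mathcal S$,*

$$\mathbb E_F\,\rho(w,\Delta F)\le\frac{7\lambda}2\|\Delta\phi\|^2+\frac1\lambda\|\Delta b\|^2+|w|\min\{1,\delta\|\Delta b\|\}. \tag{2}$$

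We construct $F$ in Appendix A.2 and prove Theorem 2 in Appendix A.3.1. The map compares responses by a sequence of increasingly fine tests, and the first test that separates them decides. Each test also returns a noisy copy of $b(s)$, which is identical for responses that are still tied. The next test orders responses mainly along this shared copy. Coarse tests rarely separate a nearby pair, and fine tests rarely separate it in the wrong direction.

The last term of (2) disappears from the average regret as $\delta\to0$.

**Corollary 1** (Regret of a rounded comparator)**.** *Suppose that $\mathbb E|w|$, $\mathbb E\|\Delta\phi\|^2$ and $\mathbb E\|\Delta b\|^2$ are finite. Then*

$$R^*\le\inf_{\lambda,\delta}\mathbb E_FR(F)\le\mathbb E|D-w|+\sqrt{14\,\mathbb E\|\Delta\phi\|^2\;\mathbb E\|\Delta b\|^2}. \tag{3}$$

*In particular, let $\psi:\mathcal S\to\mathbb R^l$ have finite $\Sigma:=\mathbb E[\Delta\psi\,\Delta\psi^\top]$. If $M$ is skew-symmetric and $w=\Delta h+\psi(s)^\top M\psi(s')$ is integrable, then*

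$$R^*\le\mathbb E|D-w|+\sqrt{14}\,\big\|\Sigma^{1/2}M\Sigma^{1/2}\big\|_*, \tag{4}$$

*where $\|\cdot\|_*$ is the nuclear norm.*

Corollary 1 does not require Assumption 1. Under support inclusion and invertibility, $D$ is an identified difference of pseudo-outcomes (Anonymous, 2026, Theorem 1). The right side of (4) is then an identified objective, and it is convex in $(h,M)$. One can therefore fit a penalized comparator and round it afterwards.

### 3.3 Generalization to new treatments

Because (2) holds for each pair, it gives a guarantee that does not refer to a contrast law.

**Corollary 2** (Guarantee for every subject and treatment pair)**.** *Let Assumption 1 hold with $\mathcal H=\mathbb R^l$. Construct $F$ from its $h,\phi$ and any measurable $b$. For every type $u$ and all responses $s,s'$, the expected regret of $F$ on this comparison is at most*

$$4\lambda\|\Delta\phi\|^2+\frac2\lambda\Big(\|\beta(u)-b(s)\|^2+\|\beta(u)-b(s')\|^2\Big)+|w|\min\{1,\delta\|\Delta b\|\}.$$

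The transfer result of Anonymous (2026, Theorem 2) requires the new contrast law to be absolutely continuous with respect to the evaluated one. Corollary 2 relies on the outcome model instead, and applies even when the two laws are singular. Both corollaries are proved in Appendix A.3.2.

## 4 Small treatment effects

We now determine the optimal rate in the regime of Example 1. Assumption 1 is not needed in this section.

**Assumption 2** (Small and diverse treatments)**.** *Responses and types lie in $\mathbb R^d$, and $m$ is twice continuously differentiable. There are a closed ball $K$, an open set $O\subset K$ and constants $c_0,C_0>0$ such that the contrast laws $\mathbb Q_\varepsilon$, $0<\varepsilon\le1$, satisfy:*

*(i) $U\in K$, $\|S-U\|\le\varepsilon$ and $\|S'-U\|\le\varepsilon$ almost surely;*

*(ii) $(S,S')$ has a density bounded by $C_0\varepsilon^{-d}$, which is at least $c_0\varepsilon^{-d}$ when $s\in O$ and $\|s'-s\|\le c_0\varepsilon$.*

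Example 1 satisfies Assumption 2 when $U$ is uniform on a ball of radius 3 and the treatments are drawn independently and uniformly from the unit ball. We write $R_\varepsilon$ for the regret under $\mathbb Q_\varepsilon$. Every rule has regret $O(\varepsilon)$.

The locally beneficial direction for type $u$ is

$$\omega(u):=\nabla_sm(s,u)\big|_{s=u}.$$

**Definition 3** (Twist point)**.** *A point $x\in O$ is a twist point if $\omega(x)\ne0$ and there are $e_1,e_2\perp\omega(x)$ with $e_2^\top\partial\omega(x)e_1\ne e_1^\top\partial\omega(x)e_2$, where $\partial\omega$ is the Jacobian.*

This is the failure of the Frobenius integrability condition, and it requires $d\ge3$.

**Theorem 3** (Exact rate and necessary irregularity)**.** *Let Assumption 2 hold.*

*(a) There are a single deterministic map $f^*:\mathbb R^d\to[0,1]$ and a constant $C$ with $R_\varepsilon(f^*)\le C\varepsilon^2$ for all $\varepsilon\in(0,1]$.*

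*Suppose in addition that $x$ is a twist point.*

*(b) There are $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all maps $f$,*

$$R_\varepsilon(f)\ge c\,\varepsilon^2\qquad\text{and}\qquad\mathbb E_{\mathbb Q_\varepsilon}|D-\Delta f|\ge c\,\varepsilon .$$

*(c) If $f$ is continuous on a neighborhood of $x$, then $R_\varepsilon(f)/\varepsilon^2\to\infty$ as $\varepsilon\to0$.*

*(d) If $f$ is Lipschitz on a neighborhood of $x$, then $\liminf_{\varepsilon\to0}R_\varepsilon(f)/\varepsilon>0$.*

We prove Theorem 3 in Appendix A.3.4. Parts (a) and (b) separate ranking from estimation. One map ranks treatments with vanishing relative regret, although no map estimates individual effects with vanishing relative error.

Twist points are generic for the outcome equation in the synthetic study of Anonymous (2026, Eq. 26). With covariates fixed, $\omega(u)$ is a positive multiple of $v=\theta+\kappa\Omega u$. The twist condition says that $v\neq0$ and that the form $\Omega-\Omega^\top$ does not vanish on $v^\perp$. A nonzero skew form can vanish on $v^\perp$ only if it has rank two and its range contains $v$. Hence almost every point of $O$ is a twist point when $d\ge3$, $\kappa\ne0$, and $\Omega$ is invertible and not symmetric.

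## 5 Case study: a Gaussian interaction model

Anonymous (2026, Appendix A.7) discuss three practical ways to obtain a map: the surrogate index of Athey et al. (2026), the causal map, and minimization of a pairwise logistic loss. All three can miss the map whose existence Theorem 1 guarantees.

Let $d$ be even and let $J$ be an orthogonal skew-symmetric matrix. Let $U,A,A'$ be independent standard Gaussian vectors in $\mathbb R^d$, and set

$$S=U+\varepsilon A,\qquad S'=U+\varepsilon A',\qquad m(s,u)=\langle s,Ju\rangle. \tag{5}$$

Treatments are randomized and fully mediated, and the type is invertible.

**Proposition 1** (Failure of existing maps)**.** *In model (5), a coin toss has regret $\varepsilon\,\mathbb E\|U\|/\sqrt\pi$, while $R^*\le12\,d\,\varepsilon^2$. The surrogate index and the causal map are identically zero. For every strictly convex $\ell:\mathbb R\to[0,\infty)$, the only integrable minimizers of $\mathbb E\,\ell(\operatorname{sign}(D)\Delta f)$ are the almost everywhere constant maps.*

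The proof is in Appendix A.3.5. In this model, evaluating the three maps would suggest that the measurements are useless for individual decisions. Yet for fixed $d$, the best map incurs only an $O(\varepsilon)$ fraction of the regret of guessing.

## 6 Discussion

We have bounded the optimal individual-level regret without assuming additive confounding, and found its exact order for small treatment effects with twist. Cycles between subjects impose only a second-order cost on a scalar score. A first-order cost appears when the score is also required to be a fixed Lipschitz function.

Our results concern population quantities. Theorem 1 does not assert that $h$ or $\beta$ is identified, and we do not analyze the sampling error of the objective (4). Our construction uses infinite Poisson processes, and we make no claim about storing it compactly. Parts (c) and (d) of Theorem 3 concern a fixed map, so they do not exclude smooth maps that become steeper as $\varepsilon$ decreases. How much complexity such maps need remains open.

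## A Appendix

### A.1 Related work

**Surrogate maps.** The model, the regret and the contrast law are due to Anonymous (2026). Their Theorem 4 gives zero regret under additive confounding, and their Appendix A.7.4 gives examples with positive optimal regret. Theorem 1 gives a quantitative bound for the general case. Other constructions of surrogates target average or conditional average effects (Athey et al., 2026; Imbens et al., 2025; Margueritte et al., 2026).

**Ranking with intransitive comparisons.** Jiang et al. (2011) approximate comparison data by score differences in least squares. Dong et al. (2026) study the error that cycles force on scalar rewards, and Lee and Chen (2025) estimate skew-symmetric comparators under a nuclear-norm constraint. Ailon and Mohri (2008) round a comparator separately on each set of items, whereas a surrogate map must use one order for all subjects. Inconsistency of convex pairwise losses is known (Duchi et al., 2013), and the last claim of Proposition 1 is an instance of it.

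**Feedback arc sets.** On $n$ responses, minimizing $\mathbb E\rho(w,\Delta f)$ is a weighted feedback arc set problem. Put $z^2=\|\Delta\phi\|^2+\|\Delta b\|^2$ on each edge. Telescoping around a cycle with $w>0$ gives $\sum w\le\frac12(\sum z)^2$, so $\sum z^2/w\ge2$ by Cauchy–Schwarz. Thus $z^2/w$ is a fractional feedback arc set. General rounding then gives regret $O(\log n\log\log n)\,\mathbb Ez^2$ (Seymour, 1995; Even et al., 1998). Recent directed low-diameter decompositions have the same loss (Haeupler et al., 2025).

Theorem 2 removes this loss for fractional solutions of the above form. For example, take $\psi$ in (4) to be the vector of vertex indicators and $U$ a random edge. Then, for edge weights $q_{ij}$ with Laplacian $L$ and any skew-symmetric $M$, some vertex order satisfies

$$\sum_{\{i,j\}\text{ ordered against }M}q_{ij}|M_{ij}|\le\sqrt{14}\,\|L^{1/2}ML^{1/2}\|_* .$$

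We do not know of an earlier bound of this form. It is an upper bound on the optimum, and does not give an approximation ratio.

**Correlated sampling.** Our construction builds on correlated sampling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019) and the Poisson functional representation (Li and El Gamal, 2018). Li and Anantharam (2019) apply the latter across scales. These methods bound the probability that two samples *differ*. Lemma 1 adds ranks and bounds the probability that they differ in the wrong order. Its proof involves the hockey-stick divergence between Gaussians, familiar from differential privacy (Balle and Wang, 2018). We need accuracy only along the direction $\Delta\phi$, which avoids the dimension factor in Euclidean partitions of bounded diameter (Charikar et al., 1998).

**Integrability.** The improving loops in Appendix A.3.4 are classical, and Theorem 3(d) expresses the Frobenius obstruction in terms of regret. Alberti (1991) shows that a vector field agrees with a $C^1$ gradient outside a set of arbitrarily small measure. That result is a qualitative precursor of Theorem 3(a).

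### A.2 Construction of the surrogate map

Let $\Pi=\{(y_i,r_i,v_i)\}_{i\ge1}$ be a measurably enumerated Poisson process with Lebesgue intensity on $\mathbb R^l\times\mathbb R\times(0,\infty)$. We call $y_i$ the *label* and $r_i$ the *rank* of point $i$. The ranks are almost surely distinct. Let $\varphi_x$ be the density of $\mathcal N(x,I_l)$.

Point $i$ is *active* at $(x,t)\in\mathbb R^l\times\mathbb R$ if

$$r_i\le t\qquad\text{and}\qquad v_i\le e^{t-r_i}\varphi_x(y_i).$$

The *winner* at $(x,t)$ is the active point of highest rank, or point 1 if there is no unique such point. Its index is jointly measurable in $(\Pi,x,t)$. We denote its label and rank by $y(x,t)$ and $r(x,t)$. Throughout, $Z$ is a standard normal variable.

**Lemma 1** (Ordered correlated sampling)**.** *For each $(x,t)$, we have $y(x,t)\sim\mathcal N(x,I_l)$, and $\mathbb P(r(x,t)\le t-a)\le e^{-a}$ for $a\ge0$. For each $(x',t')$, writing $\zeta=\|x'-x\|$,*

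$$\mathbb P\big(r(x',t')<r(x,t)\big)\le(t-t')_++\mathbb E\big(\zeta Z+\tfrac12\zeta^2+t-t'\big)_+ . \tag{6}$$

*Proof.* On the active region, use the coordinates $a=t-r$, $y$, and $\xi=v/(e^a\varphi_x(y))$. The intensity becomes $e^a\,da\otimes\varphi_x(y)\,dy\otimes d\xi$ on $[0,\infty)\times\mathbb R^l\times(0,1]$. Hence there is almost surely a unique active point with smallest $a$. By the marking theorem, its coordinates $y\sim\mathcal N(x,I_l)$ and $\xi\sim\mathrm{Unif}(0,1)$ are independent. Its coordinate $a$ has survival function $\exp(1-e^a)\le e^{-a}$ and density $\exp(a+1-e^a)\le1$.

Up to a null set, the event in (6) requires this point to be inactive at $(x',t')$. One possibility is $a<t-t'$, which has probability at most $(t-t')_+$. The other is $\xi>e^{-\Lambda}$, where

$$\Lambda=t-t'+\log\frac{\varphi_x(y)}{\varphi_{x'}(y)}\ \overset{d}{=}\ t-t'+\zeta Z+\tfrac12\zeta^2 .$$

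This has probability $\mathbb E(1-e^{-\Lambda})_+\le\mathbb E\Lambda_+$. □

**Algorithm 1: Rounding a comparator to a surrogate map**

**Input:** $h,\phi,b$ and $\lambda,\delta>0$. **Output:** a random surrogate map $F$.

1. Replace $(\phi,b)$ by $(\sqrt\lambda\,\phi,\ b/\sqrt\lambda)$, which leaves $w$ unchanged. Set $\sigma_k=2^{-k}/(\delta\sqrt\lambda)$.
2. Draw independent copies $\Pi_0,\Pi_1,\dots$ of $\Pi$.
3. For a response $s$, set $t_0(s)=0$. For $k=0,1,\dots$, let $I_k(s)$ be the index of the winner of $\Pi_k$ at $(b(s)/\sigma_k,\ t_k(s))$. Let $B_k(s)$ be $\sigma_k$ times its label, and set
$$t_{k+1}(s)=\frac{h(s)+\langle B_k(s),\phi(s)\rangle}{\sigma_{k+1}^2}.$$
4. Using the ranks of $\Pi_k$, define $\chi_{k,i}(z)=\sum_{j:\,r_j<r_i}2^{-j}+2^{-i-1}z$. Return
$$F(s)=\lim_{k\to\infty}\chi_{0,I_0(s)}\circ\cdots\circ\chi_{k,I_k(s)}(0).$$

Each $\chi_{k,i}$ is an increasing map of $[0,1]$ into itself with slope at most $1/4$. The limit therefore exists, and $F$ is jointly measurable. If $r_i<r_j$, then $\chi_{k,i}(1)<\chi_{k,j}(0)$. Thus $F$ strictly orders two responses by the ranks of their winners at the first level where those winners differ.

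### A.3 Deferred proofs

#### A.3.1 Proof of Theorem 2

We work with the rescaled $\phi,b$, and put $p=\|\Delta\phi\|$ and $q=\|\Delta b\|$. Both sides of (2) are symmetric in $s,s'$, and the case $w=0$ is trivial. We may thus assume $w>0$, and must show

$$w\,\mathbb P\big(F(s')\le F(s)\big)\le\tfrac72p^2+q^2+w\min\{1,q/\sigma_0\}. \tag{7}$$

**Step 1: Decomposition by level.** Let $E_k$ be the event that the winners of $s$ and $s'$ agree below level $k$, and that the level-$k$ winner of $s'$ has lower rank. Let $E_\infty$ be the event that all winners agree. Up to a null set, these events partition $\{F(s')\le F(s)\}$.

Put $\zeta=q/\sigma_0$. By (6), $\mathbb P(E_0)\le\zeta/\sqrt{2\pi}+\zeta^2/2$, which is at most $\zeta$ when $\zeta\le1$. This gives the last term of (7). For the remaining events, define

$$P:=\mathbb P(E_\infty)+\sum_{k\ge1}\mathbb P(E_k)\le1,\qquad g:=\Delta h+\langle b(s),\Delta\phi\rangle,\qquad c:=g-\tfrac12q^2 .$$

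We claim that

$$cP\le3p^2+\tfrac38q^2. \tag{8}$$

This is trivial if $c\le0$, so assume $c>0$ in Steps 2 and 3.

**Step 2: A single level.** Fix $k\ge1$. Lemma 1, applied conditionally on the earlier processes, gives $B_{k-1}(s)\sim\mathcal N(b(s),4\sigma_k^2I_l)$. Hence

$$T_k:=\frac{\Delta h+\langle B_{k-1}(s),\Delta\phi\rangle}{\sigma_k^2}\sim\mathcal N\Big(\frac g{\sigma_k^2},\ \frac{4p^2}{\sigma_k^2}\Big).$$

If the winners agree below level $k$, then $B_{k-1}(s')=B_{k-1}(s)$, and so $t_k(s')-t_k(s)=T_k$.

Condition on $\Pi_0,\dots,\Pi_{k-1}$ and apply (6) on this agreement event. The resulting bound is a nonnegative function of $T_k$. We may therefore drop the indicator of agreement and average over the unconditional law of $T_k$. Combining the two independent Gaussian terms and using $g\ge c$, we obtain

$$\mathbb P(E_k)\le\frac{\mathbb E(2p\,\sigma_kZ-c)_++\mathbb E\big(\sqrt{4p^2+q^2}\,\sigma_kZ-c\big)_+}{\sigma_k^2}. \tag{9}$$

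On $E_\infty$, the level-$k$ winner of $s'$ is also that of $s$, so its rank is at most $t_k(s)=t_k(s')-T_k$. Lemma 1 gives $\mathbb P(E_\infty)\le\mathbb Ee^{-(T_k)_+}$ for every $k$. Since $g>0$, we have $T_k\to\infty$ in probability. Therefore $\mathbb P(E_\infty)=0$.

**Step 3: Summation over levels.** For $z>0$, put $u_k=c/(z\sigma_k)$. These numbers double with $k$. Those below 1 thus lie in $\{u,u/2,u/4,\dots\}$ for some $u\in[\frac12,1)$, and

$$\sum_{k\ge1}\frac{(z\sigma_k-c)_+}{\sigma_k^2}=\frac{z^2}c\sum_{k\ge1}(u_k-u_k^2)_+\le\frac{z^2}c\Big(2u-\frac43u^2\Big)\le\frac{3z^2}{4c}.$$

For $z\le0$ the sum is zero. Substitute $z=2pZ$ and $z=\sqrt{4p^2+q^2}\,Z$, and use $\mathbb EZ_+^2=\frac12$. Then (9) gives $P\le\frac3{8c}(8p^2+q^2)$, which is (8).

**Step 4: Conclusion.** We have $w=c+\frac12q^2+\frac12\langle\Delta b,\Delta\phi\rangle$. By (8) and $P\le1$,

$$wP\le3p^2+\tfrac78q^2+\tfrac12pq\le\tfrac72p^2+q^2,$$

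where we used $\frac12pq\le\frac12p^2+\frac18q^2$. This proves (7). □

#### A.3.2 Proofs of Corollaries 1 and 2

Since $\rho$ is 1-Lipschitz in its first argument,

$$\rho(D,\Delta F)\le|D-w|+\rho(w,\Delta F). \tag{10}$$

Integrate (2) against $\mathbb Q$. Its last term tends to zero as $\delta\to0$, by dominated convergence. Taking the infimum over $\lambda$ gives the second inequality in (3). The first holds because every realization of $F$ is a surrogate map.

For (4), fix $\nu>0$ and put $\Sigma_\nu=\Sigma+\nu I$. Take a singular value decomposition $\Sigma_\nu^{1/2}M\Sigma_\nu^{1/2}=V_1\Gamma V_2^\top$, and set

$$b=\Gamma^{1/2}V_1^\top\Sigma_\nu^{-1/2}\psi,\qquad\phi=\Gamma^{1/2}V_2^\top\Sigma_\nu^{-1/2}\psi .$$

The associated comparator is $\Delta h+\frac12(\psi(s)+\psi(s'))^\top M\Delta\psi$, which equals $w$ by skew-symmetry. Since $\Sigma\preceq\Sigma_\nu$, both $\mathbb E\|\Delta b\|^2$ and $\mathbb E\|\Delta\phi\|^2$ are at most $\operatorname{tr}\Gamma$. Apply (3) and let $\nu\to0$.

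For Corollary 2, put $e=\beta(u)-b(s)$ and $e'=\beta(u)-b(s')$. Then $\Delta b=e-e'$, and

$$|D-w|=\tfrac12|\langle e+e',\Delta\phi\rangle|\le\frac\lambda2\|\Delta\phi\|^2+\frac1{8\lambda}\|e+e'\|^2.$$

Combine this with (2), (10) and the parallelogram identity. □

#### A.3.3 Proof of Theorem 1

**Upper bound.** Let $b(s)=\mathbb E[\beta(U)\mid S=s]$, and put $e=\beta(U)-b(S)$ and $e'=\beta(U)-b(S')$. Define $\tau_\pm^2=\frac14\mathbb E\|e\pm e'\|^2$. Exchangeability gives $\tau_+^2+\tau_-^2=\tau^2$. Also $\mathbb E\|\Delta b\|^2=4\tau_-^2$.

Let $P_l$ be finite-rank orthogonal projections increasing to the identity of $\mathcal H$. Let $w_l$ be the comparator of $(h,P_l\phi,P_lb)$. Then

$$D-w_l=\tfrac12\langle e+e',\Delta\phi\rangle+\tfrac12\big\langle b(S)+b(S'),(I-P_l)\Delta\phi\big\rangle .$$

In particular, $w_l$ is integrable. The first term has $L^1$ norm at most $\eta\tau_+$. The second tends to zero in $L^1$, by Cauchy–Schwarz and dominated convergence. Applying (3) and letting $l\to\infty$ gives

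$$R^*\le\eta\big(\tau_++2\sqrt{14}\,\tau_-\big)\le\sqrt{57}\,\eta\tau\le8\eta\tau .$$

**Lower bound.** Let $U$ be uniform on $\mathbb Z/n\mathbb Z$, with $n\ge3$. Take two treatments $a\in\{0,1\}$ with responses $S(a)=e^{2\pi i(U+a)/n}$, viewed in $\mathbb R^2$. The model is invertible, and the unordered pair of responses determines $U$. Let $h=k=0$ and $\phi(s)=s$, and let $\beta(U)$ be the unit vector along $S(1)-S(0)$.

Every subject gains exactly $\eta$ from treatment 1. A map cannot increase along all $n$ sides of the polygon, so $R^*\ge\eta/n$. Given $S$, the vector $\beta(U)$ is uniform on two unit vectors at angle $2\pi/n$. Hence $\tau=\sin(\pi/n)\le\pi/n$, and $R^*\ge\eta\tau/\pi$. □

#### A.3.4 Proof of Theorem 3

Constants $c,C>0$ do not depend on $\varepsilon$ and may change between lines. By Assumption 2(i) and Taylor's theorem,

$$|D-\omega(S)\cdot(S'-S)|\le C\varepsilon^2. \tag{11}$$

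Define $\ell_f(s,v)=(\omega(s)\cdot v)_+\mathbb 1\{f(s+v)\le f(s)\}$. Exchangeability gives $R_\varepsilon(f)=2\,\mathbb E[D_+\mathbb 1\{\Delta f\le0\}]$. Thus, uniformly in $f$,

$$\big|R_\varepsilon(f)-2\,\mathbb E\,\ell_f(S,S'-S)\big|\le C\varepsilon^2. \tag{12}$$

**Step 1: One map for all intensities.** Let $K_a$ be the closed $a$-neighborhood of $K$, and let $L$ be a Lipschitz constant of $\omega$ on $K_5$. Put

$$G_f(r,A)=\int_A\int_{\|v\|\le r}\ell_f(s,v)\,dv\,ds .$$

Apply Theorem 2 with $h=0$, $\phi(s)=s$, $b=\omega$ and $\lambda=\delta=1$. For $s\in K_3$ and $\|v\|\le2$, we have $|w(s,s+v)|\le C\|v\|$ and $|w(s,s+v)-\omega(s)\cdot v|\le L\|v\|^2/2$. Hence $\mathbb E_F\ell_F(s,v)\le C\|v\|^2$, and $\mathbb E_FG_F(r,K_3)\le Cr^{d+2}$ for $r\le2$. By Fatou's lemma, some realization $f^*$ satisfies

$$\liminf_{j\to\infty}2^{j(d+2)}G_{f^*}(2^{-j},K_3)\le C. \tag{13}$$

We now pass from this subsequence to all scales. Divide the segment from $s$ to $s+v$ into $n$ equal pieces. If $f(s+v)\le f(s)$, then $f$ fails to increase along at least one piece. Thus, for $s\in K_1$ and $\|v\|\le2$,

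$$\ell_f(s,v)\le L\|v\|^2+n\sum_{i=0}^{n-1}\ell_f(s+iv/n,\ v/n).$$

Integrating and changing variables gives

$$G_f(r,K_1)\le Cr^{d+2}+n^{d+2}G_f(r/n,K_3).$$

When $r\le2$ is an integer power of two, take $n=2^jr$ and use (13). This gives $G_{f^*}(r,K_1)\le Cr^{d+2}$. Monotonicity in $r$ extends the bound to all $r\le2$. By (12) and the upper density bound,

$$R_\varepsilon(f^*)\le C\varepsilon^2+2C_0\varepsilon^{-d}G_{f^*}(2\varepsilon,K_1)\le C\varepsilon^2,$$

which proves (a).

**Step 2: An improving loop.** Let $V\subset O$ be any open ball around $x$ on which $\omega\ne0$. With $e_1,e_2$ from Definition 3, put

$$e(t)=e_1\cos t+e_2\sin t,\qquad\alpha(t)=\dot e(t)^\top\partial\omega(x)\,e(t).$$

The mean of $\alpha$ over a period is $\bar\alpha=\frac12(e_2^\top\partial\omega(x)e_1-e_1^\top\partial\omega(x)e_2)$. After exchanging $e_1$ and $e_2$ if necessary, $\bar\alpha>0$. Let $\zeta$ be a periodic antiderivative of $\bar\alpha-\alpha$, and set

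$$\gamma(t)=x+r\,e(t)+r^2\zeta(t)\,\frac{\omega(x)}{\|\omega(x)\|^2}.$$

Since $\dot e\perp\omega(x)$, we have $\omega(\gamma)\cdot\dot\gamma=r^2\bar\alpha+o(r^2)$ uniformly in $t$. For small $r$, we obtain a closed $C^1$ curve in $V$ with $\omega(\gamma)\cdot\dot\gamma>0$. We call any such curve an *improving loop*.

For an improving loop, compactness gives $c_1>0$ such that the following holds for all small $r_0>0$. The closed $2r_0$-neighborhood of $\gamma$ lies in $V$, and

$$\omega(y)\cdot v\ge c_1\quad\text{whenever }\|y-\gamma(t)\|\le2r_0\text{ and }\|v-\dot\gamma(t)\|\le3r_0 . \tag{14}$$

**Step 3: Lower bounds for all maps.** Let $H=\max\|\dot\gamma\|+3r_0$. Let $n$ be the smallest even integer with $n\ge2\pi H/(c_0\varepsilon)$, and put $\vartheta=2\pi/n$, which is of order $\varepsilon$. Draw $W,W_0,\dots,W_{n-1}$ independently and uniformly from the ball of radius $r_0$ around the origin. With indices modulo $n$, set

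$$x_i=\gamma(i\vartheta)+W+\vartheta W_i .$$

For small $\varepsilon$, the point $x_i$ is within $2r_0$ of $\gamma(i\vartheta)$, and $(x_{i+1}-x_i)/\vartheta$ is within $3r_0$ of $\dot\gamma(i\vartheta)$. Therefore

$$x_i\in O,\qquad\|x_{i+1}-x_i\|\le c_0\varepsilon,\qquad\omega(x_i)\cdot(x_{i+1}-x_i)\ge c_1\vartheta. \tag{15}$$

Conditioning on $W_i$ shows that $(x_i,x_{i+1})$ has density at most $C\vartheta^{-d}$. By (15) and the lower density bound, every measurable $g\ge0$ satisfies

$$\mathbb E_{\mathbb Q_\varepsilon}g(S,S')\ge\frac cn\,\mathbb E\sum_{i=0}^{n-1}g(x_i,x_{i+1}). \tag{16}$$

First let $g$ be the indicator of $\{\omega(s)\cdot(s'-s)\ge c_1\vartheta,\ \Delta f\le0\}$. On this event, (11) gives $D\ge c_1\vartheta/2$ for small $\varepsilon$. Hence

$$R_\varepsilon(f)\ge c\,\varepsilon^2\,\mathbb EN,\qquad N:=\#\{i:f(x_{i+1})\le f(x_i)\}. \tag{17}$$

The increments of $f$ around the polygon sum to zero, so $N\ge1$. This is the first claim of (b).

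Next let $g=|\omega(s)\cdot(s'-s)-\Delta f|$. By (15) and the same telescoping, the sum in (16) is at least $nc_1\vartheta$. Together with (11), this gives $\mathbb E|D-\Delta f|\ge c\varepsilon-C\varepsilon^2$ and completes (b).

**Step 4: Continuous maps.** By (12) and the lower density bound,

$$\frac{R_\varepsilon(f)}\varepsilon\ge2c_0\int_V\int_{\|v\|\le c_0}(\omega(s)\cdot v)_+\mathbb 1\{f(s+\varepsilon v)\le f(s)\}\,dv\,ds-C\varepsilon. \tag{18}$$

Shrink $V$ so that $f$ is continuous on it in case (c), or Lipschitz on it in case (d). If $f$ is constant on some ball in $V$, then (18) has a positive lower limit, and both claims follow. We therefore assume that $f$ is constant on no ball in $V$.

Take an improving loop $\gamma$ in $V$. There are arbitrarily small vectors $z$ with $f(\gamma(0)+z)\ne f(\gamma(\pi))$. For small $z$, the curve $\gamma(t)+\frac12(1+\cos t)z$ is still an improving loop. We may thus assume $f(\gamma(0))\ne f(\gamma(\pi))$.

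Choose $r_0$ so small that $|f(x_0)-f(x_{n/2})|$ is always at least some fixed $a>0$. The negative increments of $f$ around the polygon then have total size at least $a$. By uniform continuity on the closed $2r_0$-neighborhood of $\gamma$, the increments tend to zero uniformly as $\varepsilon\to0$. Thus $N\to\infty$ uniformly, and (17) proves (c).

**Step 5: Lipschitz maps.** Suppose that $f$ is Lipschitz on $V$ and that $\liminf R_\varepsilon(f)/\varepsilon=0$. Apply Rademacher's theorem and Fatou's lemma to (18). For almost every $s\in V$, we find that $\nabla f(s)\cdot v\ge0$ whenever $\omega(s)\cdot v>0$. Hence $\nabla f=\mu\,\omega$ almost everywhere, for a function $\mu\ge0$.

By Fubini's theorem and (14), for almost every $z$ with $\|z\|<r_0$, the periodic Lipschitz function $t\mapsto f(\gamma(t)+z)$ has derivative at least $c_1\mu(\gamma(t)+z)$ almost everywhere. This derivative integrates to zero. It follows that $\mu(\gamma(t)+z)=0$ for almost every $(t,z)$. Therefore $\nabla f=0$ almost everywhere on some ball, and $f$ is constant there. This contradiction proves (d). □

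#### A.3.5 Proof of Proposition 1

Here $D=\varepsilon\langle A'-A,JU\rangle$. Given $U$, it is centered normal with variance $2\varepsilon^2\|U\|^2$, which gives the regret of the coin.

Assumption 1 holds with $\phi(s)=s$ and $\beta(u)=Ju$. We have $\eta^2=2d\varepsilon^2$ and $\tau^2=d\varepsilon^2/(1+\varepsilon^2)$. Theorem 1 gives $R^*\le8\sqrt2\,d\varepsilon^2\le12\,d\varepsilon^2$.

The surrogate index is $\mathbb E[m(S,U)\mid S=s]=\langle s,Js\rangle/(1+\varepsilon^2)=0$. The causal map is $\mathbb E\,m(s,U)=0$.

For the last claim, identify $J$ with multiplication by $i$ on $\mathbb C^{d/2}$. Fix $s$, and let $T$ be complex conjugation in a unitary basis in which $s$ has real coordinates. Then $T$ is orthogonal, $Ts=s$ and $TJ=-JT$. Applying $T$ to each of $U,A,A'$ preserves their conditional law given $S=s$ and changes the sign of $D$. Hence $\mathbb E[\operatorname{sign}D\mid S]=0$. By exchangeability, the same holds given $S'$.

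Thus $\mathbb E[\operatorname{sign}(D)\Delta f]=0$ for every integrable $f$. Jensen's inequality gives $\mathbb E\,\ell(\operatorname{sign}(D)\Delta f)\ge\ell(0)$, with equality exactly when $\Delta f=0$ almost surely. Since $(S,S')$ has a positive density, this means that $f$ is constant almost everywhere. □
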